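# Tight certificates of low confidence around noise for arbitrary neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing certificates of low confidence on out-of-distribution (OOD) inputs need either a model that is simple enough to be analyzed, or randomized smoothing, which limits the radius. We show that around uniform and Gaussian mixture noise the model need not be analyzed at all. We treat an arbitrary function as a claim about the distance to the in-distribution, and check this claim along polynomially many random walks started at the test input. Whatever the function is, the resulting classifier has low confidence on the whole claimed ball, up to $\epsilon$, around all but a $\delta$-fraction of the noise points. If the claim is correct, the check passes. Thus any generative model can be given worst-case guarantees. Moreover, any minimum-norm attack on any OOD detector can be turned into a certificate, which is optimal when the attack is. Removing the $\delta$-fraction provably requires exponentially many evaluations of the model.

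## 1 Introduction

A classifier should not be confident on inputs that are unrelated to its task. ReLU networks violate this requirement far away from the training data (Hein et al., 2019). Meinke & Hein (2020) showed that most OOD detectors also violate it on *adversarial noise*, which is obtained by maximizing the confidence over a Mahalanobis ball around a uniform noise image, the *seed*. Their method CCU calibrates the classifier with Gaussian mixtures and certifies low confidence on such balls.

Their work leaves two gaps. First, Gaussian mixtures with few centroids are weak models, and the authors ask for guarantees with more powerful generative models. Second, the adversarially trained detector ACET withstands their attack on nearly all seeds, but there is no way to tell whether it is robust or the attack has missed something.

Later work has narrowed these gaps. GOOD (Bitterwolf et al., 2020) and ProoD (Meinke et al., 2022) certify $l_\infty$-balls around arbitrary OOD images by interval bound propagation, which requires a shallow network trained for this purpose. Verifying an ACET model after training gives weaker bounds (Berrada et al., 2021), and exact verification is NP-hard (Katz et al., 2017). DISTRO (Franco et al., 2023) handles arbitrary networks by randomized smoothing, but $N$ samples at noise level $\sigma$ certify a radius of only $O(\sigma\sqrt{\log N})$ (Cohen et al., 2019). Finally, one can build a global property such as convexity into the architecture (Amos et al., 2017), which again restricts the model. To our knowledge, no efficient method both applies to arbitrary models and attains their true radius.

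We give such a method for adversarial noise. Its input is a black-box function $\rho$ that claims to measure the distance to the in-distribution, for example a rescaled log-likelihood or the size of the perturbation found by an attack. Our guarantee holds for *every* $\rho$. If $\rho$ is an accurate distance function, or comes from a Gaussian mixture with arbitrarily many centroids, then its values are preserved. For noise seeds and ellipsoidal balls, certifying a detector is therefore no harder than attacking it optimally, up to a polynomial factor.

Using an untrusted program while checking it goes back to Blum & Kannan (1995). The closest results of this kind are local Lipschitz filters (Jha & Raskhodnikova, 2013), which repair a function on all pairs of points and in general need exponentially many queries (Lange et al., 2023). We avoid this barrier because one point of each pair, the seed, is random. The other point remains adversarial. Our walk is the mirror Langevin diffusion (Zhang et al., 2020; Chewi et al., 2020), run with a mirror map that may fail to be convex. We analyze it by the Alexandrov–Bakelman–Pucci method, in the form used for geometric inequalities by Cabré (2008) and Brendle (2022).

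## 2 A generic model for classifiers which check their own confidence

The threat model is a ball in the metric $\|C^{-1/2}(x-v)\|_2$ with $C$ positive definite. We choose coordinates in which this is the Euclidean distance $|x-v|$ on $\mathbb R^d$, scaled so that the largest radius of interest is $1$. Throughout, $v$ denotes a seed, $x$ an input, and $Z\sim\mathcal N(0,I)$.

### 2.1 A model for in- and out-distribution data

Let $\hat p(y|x,i)$ be any classifier for $M$ classes. As in CCU and ProoD, we mix it with the uniform prediction:
$$\hat p(y|x)=\psi(r(x))\,\hat p(y|x,i)+\frac{1-\psi(r(x))}{M}.\tag{1}$$
Here $\psi:\mathbb R\to(0,1]$ is non-increasing and $r$ is the score constructed in Section 2.2. The predicted class is unchanged.

**Out-distribution:** For $L\ge1$ we call a probability measure $Q$ an *$L$-noise* if
$$Q\le L(\mu_1+\dots+\mu_J),\qquad J\le L,$$
where each $\mu_j$ is a probability measure with density $e^{-V_j}$, and $V_j$ is convex and $L$-Lipschitz. We assume that we can evaluate $V_j$ and sample from $\mu_j$. This covers uniform noise on a box and Gaussian mixtures, in any Mahalanobis metric. In these cases $L$ is polynomial in $d$, the number of centroids and the inverse of the smallest length scale of the noise (Appendix D).

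**In-distribution:** The model is an arbitrary Borel function $\rho:\mathbb R^d\to[0,1]$, which we can only evaluate. Adapting a term of Chazal et al. (2011), we call $\rho_*:\mathbb R^d\to[0,1]$ *distance-like* if $|u|^2-\rho_*(u)^2$ is convex. The two main examples are
$$\rho_*(u)=\min\{1,\operatorname{dist}(u,\mathcal A)\}\quad\text{and}\quad \rho_*(u)^2=\min\big\{1,\,-2\sigma^2\log\big((2\pi\sigma^2)^{d/2}p(u)\big)\big\}.\tag{2}$$
Here $\mathcal A$ is any non-empty set, and $p$ is any finite or infinite mixture of Gaussians with covariances $\succeq\sigma^2I$.

Distance-like functions are 1-Lipschitz (Appendix D), so their value at a seed bounds their values on a ball around it. We do not assume that $\rho$ is distance-like.

### 2.2 Spot checks along random walks

It is not enough to inspect $\rho$ near the input and near noise samples. To see this, take a maximal $4b$-separated subset of $\mathbb R^d$ for a small $b$. Let $\rho=0$ within distance $b$ of this set and $\rho=1$ elsewhere. The $\frac32b$-neighborhood of the set fills at most a fraction $(3/4)^d$ of space. So $\rho$ is locally constant both at the points of the set and at typical points. It claims radius $1$ at typical points, although every point is within $4b$ of a zero. The adversary only needs a set of negligible volume, and the check has to find its way out of this set.

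Fix $\epsilon,\delta,\zeta\in(0,\frac12)$ and put
$$h=\frac{\epsilon}{4\sqrt d},\qquad \eta=\frac{\epsilon^2}{100},\qquad \tau=\eta h^2=\frac{\epsilon^4}{1600\,d}.$$
To have derivatives, we smooth slightly:
$$\bar\rho(u)=\sqrt{\mathbb E\,\rho(u+hZ)^2},\qquad \varphi=\tfrac12\bar\rho^{\,2},\qquad \bar V_j(u)=\mathbb E\,V_j\Big(u+\frac{Z}{L\sqrt d}\Big).$$
The quantity we check is the matrix
$$H(u)=(1+4\eta)I-\nabla^2\varphi(u),$$
which satisfies $H\succeq4\eta I$ if $\rho$ is distance-like. Let $a(u)=H(u)^{-1}$, where eigenvalues of $H$ below $\eta$ are first smoothly replaced by positive ones (Appendix A.1). Define the drift $m_j=\operatorname{div}a-a\nabla\bar V_j$, with $(\operatorname{div}a)_k=\sum_i\partial_ia_{ik}$.

Given a step size $t$ and integers $n,N$, the score $r(x)$ is computed as follows.

1. Compute estimates $\hat\rho\in[0,1]$ of $\bar\rho(x)$ and $\hat\gamma$ of $\nabla\varphi(x)$. Raise an alarm if $|\hat\gamma|>\hat\rho+\epsilon/4$.
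2. For each $j$, draw $N$ samples from $\mu_j$ and run $N$ independent walks
$$U_0=x,\qquad U_{k+1}=U_k+t\,m_j(U_k)+\sqrt{2t}\;a(U_k)^{1/2}Z_k,\qquad k<n,\tag{3}$$
with independent standard Gaussians $Z_k$. Raise an alarm if $\lambda_{\min}(H)<\frac52\eta$ at a sample or at a point of a walk.
3. Return $r(x)=1$ if there was an alarm, and $r(x)=\hat\rho$ otherwise.

All quantities are replaced by Monte Carlo estimates, as specified in Appendix A.1. We call the classifier (1) with this score **Spot-Checked Uncertainty (SCU)**.

## 3 Provable guarantees for close to uniform predictions around noise

Our main result has two parts. The first says that the radius claimed at a seed is valid for the checked score, whatever the model is. The second says that checking does not harm a correct model.

**Theorem 3.1.** *One can choose $t,n,N$, depending only on $d,L,\epsilon,\delta,\zeta$, so that computing $r(x)$ takes $\operatorname{poly}(d,L,\frac1\epsilon,\frac1\delta,\log\frac1\zeta)$ function evaluations, samples and arithmetic operations, and the following holds for every $L$-noise $Q$ and every Borel function $\rho:\mathbb R^d\to[0,1]$.*

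*(i) There is a set $\Omega$ with $Q(\Omega)\ge1-\delta$ such that for every $x\in\mathbb R^d$, with probability at least $1-\zeta$,*
$$r(x)\ \ge\ \bar\rho(v)-|x-v|-\epsilon\qquad\text{for all }v\in\Omega.\tag{4}$$

*(ii) If $|\rho^2-\rho_*^2|\le\tau$ for a distance-like $\rho_*$, then $|\bar\rho-\rho_*|\le\epsilon$. Moreover, for every $x$, with probability at least $1-\zeta$, there is no alarm and $|r(x)-\rho_*(x)|\le\epsilon$.*

We prove this in Appendix A. The idea is to associate with every seed whose claim is wrong a point at which the chance of an alarm has a large gradient. The covariance $H^{-1}$ in (3) ensures that these points carry at least a constant fraction of the mass of the wrong seeds. An energy estimate shows that their mass is small unless the noise samples themselves raise an alarm.

The set $\Omega$ does not depend on $x$, and the cost depends on $\zeta$ only through $\log\frac1\zeta$. We can therefore make the classifier deterministic. Let the inputs range over a set $\mathcal X\subset\{|x|\le L\}$. We round each input to the grid $(\epsilon/\sqrt d)\mathbb Z^d$ before computing its score, and we draw the random numbers once, after $\rho$ is fixed. They may be known to the adversary.

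**Corollary 3.1.** *At a cost that is still polynomial, the following holds with probability at least $1-\zeta$ over this draw. For all $v\in\Omega$, all $R\ge0$ and all $x\in\mathcal X$ with $|x-v|\le R$,*
$$\max_y\hat p(y|x)\ \le\ \frac1M+\frac{M-1}{M}\,\psi\big(\bar\rho(v)-R-2\epsilon\big).$$
*Under the assumption of Theorem 3.1(ii), also $|r(x)-\rho_*(x)|\le2\epsilon$ for all $x\in\mathcal X$.*

The certificate only involves $\bar\rho(v)$, which is estimated by averaging. The next corollary shows that it can reach the true radius of any detector.

**Corollary 3.2.** *Let $\mathcal A\subset\mathcal X$ be the non-empty set of inputs accepted by an arbitrary OOD detector, and let $\mathcal A'=\{x\in\mathcal A: r(x)\le2\epsilon\}$. With probability at least $1-\zeta$:*

*(i) For every $v\in\Omega$, we have $\operatorname{dist}(v,\mathcal A')\ge\bar\rho(v)-4\epsilon$.*

*(ii) If $\rho^2$ is within $\tau$ of $\min\{1,\operatorname{dist}(\cdot,\mathcal A)\}^2$, then $\mathcal A'=\mathcal A$, and the certified radius $\bar\rho(v)-4\epsilon$ is at least $\min\{1,\operatorname{dist}(v,\mathcal A)\}-5\epsilon$.*

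Both corollaries are proved in Appendix B. Unlike the certificate of CCU, ours may be wrong for a $\delta$-fraction of the seeds. This is unavoidable for black-box models, even if one also runs checks at the seed. The following is a Euclidean counterpart of the lower bound of Lange et al. (2023), and is proved in Appendix C.

**Theorem 3.2.** *Let a score $r(x)$ and a certificate $c(v)$ be computed by randomized algorithms, possibly with shared random numbers, each using at most $T$ evaluations of $\rho$. Suppose that for all $x,v\in[-200\sqrt d,200\sqrt d]^d$ each of the following inequalities holds with probability at least $0.9$:*

- *$r(x)\ge c(v)-|x-v|-0.1$, for every Borel $\rho$;*
- *$r(x)\le\rho(x)+0.1$ and $c(v)\ge\rho(v)-0.1$, for every distance-like $\rho$.*

*Then $T\ge\frac13e^{d/72}$.*

## 4 Consequences for existing methods

**Generative models:** Let $\hat p$ be any density estimate, such as a flow, a variational bound or an energy-based model. Define $\rho^2$ by clipping $-2\sigma^2\log((2\pi\sigma^2)^{d/2}\hat p)$ to $[0,1]$. Then Corollary 3.1 applies, even if $\hat p$ has spurious modes or is not normalized.

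If $\log\hat p$ is within $\tau/(2\sigma^2)$ of $\log p$ for a mixture $p$ as in (2), the score is also preserved up to $2\epsilon$. Such mixtures include the exact density of a VAE with Gaussian decoder and the noisy marginals of a diffusion model. The number of centroids does not enter the cost.

**Empirically robust detectors:** Let $\mathcal A$ be the high-confidence region of a model such as ACET. Let $\rho(u)$ be the distance from $u$ to the point of $\mathcal A$ found by a minimum-norm attack with fixed random numbers. We truncate it at $1$ and set it to $1$ if the attack fails.

By Corollary 3.2, the checked detector is provably as robust as the attack reports, where the report is averaged over a small neighborhood of the seed. Points that the attack overlooked inside the certified balls are rejected when they are presented. If the attack was optimal, the detector is unchanged. We do not need to know which case holds.

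**Limitations:** The results are theoretical and we report no experiments. The polynomial in Theorem 3.1 has large degree. Part (ii) needs accuracy $\tau$ along the walks, which leave the data and even $\mathcal X$, and ordinary likelihood training does not enforce this. An inaccurate model remains certified but may reject in-distribution inputs. Unlike GOOD and ProoD, we do not certify natural OOD images, and we cover $l_\infty$-balls only through enclosing ellipsoids.

## 5 Conclusion

Worst-case guarantees around noise do not require a tractable model. A polynomial number of spot checks makes the radius claimed by any function valid for almost all seeds, and leaves a correct function essentially unchanged. This gives certificates for arbitrary generative models and turns optimal attacks into optimal certificates. It remains open whether the same is possible for $l_\infty$-balls, or for attacks that are optimal only up to a constant factor.

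## References

- B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- L. Berrada et al. Make sure you're unsure: a framework for verifying probabilistic specifications. NeurIPS, 2021.
- J. Bitterwolf, A. Meinke, M. Hein. Certifiably adversarially robust detection of out-of-distribution data. NeurIPS, 2020.
- M. Blum, S. Kannan. Designing programs that check their work. *J. ACM*, 1995.
- S. Brendle. The logarithmic Sobolev inequality for a submanifold in Euclidean space. *Comm. Pure Appl. Math.*, 2022.
- X. Cabré. Elliptic PDE's in probability and geometry: symmetry and regularity of solutions. *Discrete Contin. Dyn. Syst.*, 2008.
- F. Chazal, D. Cohen-Steiner, Q. Mérigot. Geometric inference for probability measures. *Found. Comput. Math.*, 2011.
- S. Chewi, T. Le Gouic, C. Lu, T. Maunu, P. Rigollet, A. Stromme. Exponential ergodicity of mirror-Langevin diffusions. NeurIPS, 2020.
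- J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- N. Franco, D. Korth, J. M. Lorenz, K. Roscher, S. Günnemann. Diffusion denoised smoothing for certified and adversarial robust out-of-distribution detection. arXiv:2303.14961, 2023.
- M. Hein, M. Andriushchenko, J. Bitterwolf. Why ReLU networks yield high-confidence predictions far away from the training data and how to mitigate the problem. CVPR, 2019.
- M. Jha, S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.
- G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. CAV, 2017.
- N. V. Krylov. *Lectures on Elliptic and Parabolic Equations in Hölder Spaces*. AMS, 1996.
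- J. Lange, E. Linder, S. Raskhodnikova, A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716, 2023.
- A. Meinke, M. Hein. Towards neural networks that provably know when they don't know. ICLR, 2020.
- A. Meinke, J. Bitterwolf, M. Hein. Provably adversarially robust detection of out-of-distribution data (almost) for free. NeurIPS, 2022.
- K. S. Zhang, G. Peyré, J. Fadili, M. Pereyra. Wasserstein control of mirror Langevin Monte Carlo. COLT, 2020.

## A Appendix - Proof of Theorem 3.1

We write $P$ for a quantity of the form $(dL/\epsilon)^c$, where $c$ is an absolute constant that may change between occurrences. In particular, $P$ does not depend on $\rho$. The class $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives.

### A.1 Coefficients and their estimation

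With the Hermite polynomials $\mathrm{He}_\alpha$ we have
$$\partial^\alpha\varphi(u)=\tfrac12h^{-|\alpha|}\,\mathbb E\big[\rho(u+hZ)^2\,\mathrm{He}_\alpha(Z)\big].\tag{5}$$
Put $\Lambda=h^{-2}$. Applying (5) along unit directions gives
$$0\le\varphi\le\tfrac12,\qquad|\nabla\varphi|\le h^{-1},\qquad\|\nabla^2\varphi\|\le\Lambda.$$
So the spectrum of $H$ lies in $[-\Lambda,\Lambda+2]$. For $|\alpha|\ge1$ we similarly have
$$\partial^\alpha\bar V_j(u)=(L\sqrt d)^{|\alpha|}\,\mathbb E\Big[\Big(V_j\big(u+\tfrac{Z}{L\sqrt d}\big)-V_j(u)\Big)\mathrm{He}_\alpha(Z)\Big].\tag{6}$$
The function $\bar V_j$ is convex. Jensen's inequality and the Lipschitz bound give $V_j\le\bar V_j\le V_j+1$.

Fix a standard smooth step function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $\theta(z)=\frac\eta2+(z-\frac\eta2)\chi(\frac{2z}\eta-1)$. Applying scalar functions to eigenvalues, define
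$$a=\theta(H)^{-1},\qquad g=\operatorname{tr}\chi(2I-H/\eta),\qquad\mathcal B=\{u:\lambda_{\min}(H(u))<2\eta\}.$$
With $\lambda=1/(\Lambda+2)$, these satisfy:

- $\lambda I\preceq a\preceq\frac2\eta I$, and $a=H^{-1}$ wherever $H\succeq\eta I$;
- $0\le g\le d$, and $g=0$ outside $\mathcal B$;
- if $g(u)<1$, then $H(u)\succ\eta I$.

The functions $a,g,m_j$ belong to $C_b^\infty$, and their derivatives of any fixed order are bounded by $P$. To see this, multiply $1/\theta$ and $\chi(2-\cdot/\eta)$ by a smooth cutoff equal to $1$ on $[-\Lambda-1,\Lambda+3]$. Each resulting function $f$ has support of length at most $P$ and derivatives of each fixed order at most $P$. Hence $f(H)=\int\hat f(\omega)e^{i\omega H}d\omega$ with $\int|\omega|^k|\hat f|\le P$ for fixed $k$. By Duhamel's formula, the $k$-th derivative of $H\mapsto e^{i\omega H}$ on symmetric matrices has norm at most $|\omega|^k$. The claim now follows from the chain rule, (5) and (6).

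The algorithm uses the following accuracies:

- $\eta$ for $\bar\rho(x)$ and $\nabla\varphi(x)$;
- $\eta/4$ for $\lambda_{\min}(H)$;
- in (3), a vector $\hat m$ and a matrix $\hat s$ in place of $m_j$ and $a^{1/2}$, with $|\hat m-m_j|\le\sqrt t$ and $\|\hat s\hat s^T-a\|\le\sqrt t$.

The random variables in (5) and (6) with $|\alpha|\le2$ have variance at most $P$. The matrix $a$ is a $P$-Lipschitz function of $H$, and difference quotients of $a$ approximate $\operatorname{div}a$ up to $P$ times their step. Thus a median of means achieves each accuracy, except with probability $\zeta'$, at cost $\operatorname{poly}(P,1/t)\log(1/\zeta')$. Every estimate uses fresh samples.

Take $\zeta'$ to be $\zeta/2$ divided by the number of estimates. With probability at least $1-\zeta/2$, the algorithm then coincides with an idealized one in which every inaccurate estimate is replaced by the exact value. We analyze the idealized algorithm, allowing it failure probability $\zeta/2$. It raises an alarm whenever a sample or a walk meets $\mathcal B$.

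### A.2 A barrier function

In Sections A.2–A.4 we fix $j$ and omit it. The operator associated with the walk is
$$\mathcal Lw=\operatorname{tr}(a\nabla^2w)+\langle m,\nabla w\rangle=\operatorname{div}(a\nabla w)-\langle\nabla\bar V,a\nabla w\rangle.$$
It is uniformly elliptic with coefficients in $C_b^\infty$. We use two standard facts about such operators (Krylov, 1996, Chapters 2 and 4), valid for every $\kappa>0$:

- *Solvability.* For $f\in C_b^\infty$ there is $w\in C_b^\infty$ with $\kappa w-\mathcal Lw=f$.
- *Maximum principle.* If $z\in C_b^\infty$ and $\kappa z-\mathcal Lz\ge0$, then $z\ge0$.

Choose $B$ with $1\le B\le P$, independent of $\rho$ and $j$, such that $B\ge d+2\Lambda\|\mathcal Lg\|_\infty$. Let $w\in C_b^\infty$ solve
$$w/\Lambda-\mathcal Lw=Bg.\tag{7}$$
This function is used only in the analysis.

**Lemma A.1.** *We have $\Lambda g^2\le w\le\Lambda Bd$, and the derivatives of $w$ up to order three are bounded by $P$.*

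*Proof.* We compute
$$(1/\Lambda-\mathcal L)(\Lambda g^2)=g^2-2\Lambda g\,\mathcal Lg-2\Lambda\langle a\nabla g,\nabla g\rangle\le Bg\le Bd=(1/\Lambda-\mathcal L)(\Lambda Bd).$$
The maximum principle gives the two bounds on $w$.

For the derivatives we use Bernstein's method. Let $W_k=\sum_{i_1,\dots,i_k}(\partial_{i_1}\cdots\partial_{i_k}w)^2$, with $W_0=w^2\le P$. Differentiating (7) $k\le3$ times gives
$$|\mathcal L\,\partial_{i_1}\cdots\partial_{i_k}w|\le P\Big(1+\sum_{l=1}^{k+1}\sqrt{W_l}\Big).$$
Using $\mathcal L(z^2)=2\langle a\nabla z,\nabla z\rangle+2z\mathcal Lz$ and Young's inequality, we obtain
$$\mathcal LW_k\ \ge\ 2\lambda W_{k+1}-P\sqrt{W_k}\Big(1+\sum_{l=1}^{k+1}\sqrt{W_l}\Big)\ \ge\ \lambda W_{k+1}-B_1\Big(1+\sum_{l=1}^kW_l\Big)$$
for $k=0,\dots,3$ and some $1\le B_1\le P$. Let $q=\lambda/(4B_1)\le\frac12$ and $Y=\sum_{k=0}^3q^kW_k$. Then
$$\mathcal LY\ge\sum_{l=1}^3(\lambda q^{l-1}-2B_1q^l)W_l-2B_1=2B_1(Y-W_0-1).$$
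Apply the maximum principle to $1+\|w\|_\infty^2-Y$ with $\kappa=2B_1$. This yields $Y\le1+\|w\|_\infty^2$, and so $W_k\le P$ for $k\le3$. ∎

### A.3 Few seeds are violated

Let $D$ be the Bregman divergence of the possibly non-convex function $\frac{1+4\eta}2|u|^2-\varphi(u)$, whose Hessian is $H$:
$$D(v,u)=\tfrac{1+4\eta}{2}|v-u|^2-\varphi(v)+\varphi(u)+\langle\nabla\varphi(u),v-u\rangle.$$
Its gradient in $u$ is $H(u)(u-v)$. The bounds on $\varphi$ and Taylor's formula give
$$D(v,u)\ge\tfrac12|v-u|^2-\tfrac12-h^{-1}|v-u|\ge-\Lambda,\qquad D(v,u)\ge-\tfrac\Lambda2|v-u|^2.\tag{8}$$
Put $\Theta=\Lambda Bd/\eta$, so that $1\le\Theta\le P$. The following lemma is the key step.

**Lemma A.2.** *The open set $S=\{v: D(v,u)+w(u)<-\eta\text{ for some }u\in\mathbb R^d\}$ satisfies $\mu(S)\le\Theta^2\mu(\mathcal B)$.*

*Proof.* Let $\nu$ be the measure with density $e^{-\bar V}$, so that $\nu\le\mu\le e\nu$. Define the smooth Lipschitz map
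$$\Phi(u)=u+a(u)\nabla w(u).$$

*Contact points.* Fix $v\in S$. By (8) and $w\ge0$, the function $D(v,\cdot)+w$ tends to infinity at infinity. It therefore attains its minimum at some point $u$, and the minimum is below $-\eta$. By (8) we have $w(u)<\Lambda$. Lemma A.1 then gives $g(u)<1$, so $H\succ\eta I$ and $a=H^{-1}$ near $u$.

For $u'$ near $u$, the gradient of $D(v,\cdot)+w$ is thus
$$H(u')(u'-v)+\nabla w(u')=H(u')\big(\Phi(u')-v\big).$$
It vanishes at $u$, so $\Phi(u)=v$. Consequently the Hessian at $u$ equals $H(u)\nabla\Phi(u)$, where $\nabla\Phi$ is the Jacobian matrix. This Hessian is symmetric and positive semidefinite. Since $H(u)\succ0$, the matrix $\nabla\Phi(u)$ is similar to a positive semidefinite matrix.

Applying $z\le e^{z-1}$ to its eigenvalues gives
$$0\le\det\nabla\Phi(u)\le\exp\big(\operatorname{tr}\nabla\Phi(u)-d\big)=\exp\big(\operatorname{div}(a\nabla w)(u)\big).$$
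By convexity, $\bar V(\Phi(u))\ge\bar V(u)+\langle\nabla\bar V,a\nabla w\rangle(u)$. By (7), $\mathcal Lw(u)\le w(u)/\Lambda\le1$. Combining these three inequalities,
$$e^{-\bar V(\Phi(u))}\,|\det\nabla\Phi(u)|\le e^{-\bar V(u)+\mathcal Lw(u)}\le e\cdot e^{-\bar V(u)}.\tag{9}$$

Moreover $D(v,u)<-\eta$, so (8) gives $|v-u|^2\ge2\eta/\Lambda$. Since $\nabla w(u)=H(u)(v-u)$, we get
$$\langle a\nabla w,\nabla w\rangle(u)=\langle H(u)(v-u),v-u\rangle\ge2\eta^2/\Lambda.\tag{10}$$

*Comparison of masses.* Let $\Gamma$ be the closed set of points satisfying the outer inequalities of both (9) and (10). We have shown that $S\subset\Phi(\Gamma)$. For a Lipschitz map $\Phi$ and a Borel function $f\ge0$, the area formula (Evans & Gariepy, 1992, Section 3.3) gives $\int_{\Phi(\Gamma)}f\le\int_\Gamma(f\circ\Phi)\,|\det\nabla\Phi|$. Taking $f=e^{-\bar V}$ and using (9), we obtain $\nu(S)\le e\,\nu(\Gamma)$.

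*Energy estimate.* The vector field $e^{-\bar V}w\,a\nabla w$ and its divergence are integrable, so we may integrate by parts:
$$\int\langle a\nabla w,\nabla w\rangle\,d\nu=-\int w\,\mathcal Lw\,d\nu=\int\Big(Bgw-\frac{w^2}\Lambda\Big)d\nu\le\frac{\Lambda B^2}4\int g^2d\nu\le\frac{\Lambda B^2d^2}{4}\,\nu(\mathcal B).$$
By (10) and Markov's inequality, $\nu(\Gamma)\le\frac18\Theta^2\nu(\mathcal B)$. Hence $\mu(S)\le e^2\nu(\Gamma)\le\Theta^2\mu(\mathcal B)$. ∎

### A.4 The walk detects large values of the barrier

**Lemma A.3.** *There are $t\le1$ and $n$ with $1/t,\,n\le P$ such that, whenever $w(x)>\eta$, a walk started at $x$ meets $\mathcal B$ with probability at least $1/(2\Theta)$.*

*Proof.* Condition on the past, including the estimates at $U_k$. The next increment has mean $t\hat m$, second moment $2t\hat s\hat s^T+t^2\hat m\hat m^T$, and third absolute moment at most $Pt^{3/2}$. Taylor's formula, Lemma A.1 and the accuracy of the estimates give
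$$\mathbb E[w(U_{k+1})\mid\text{past}]\ \ge\ w(U_k)+t\,\mathcal Lw(U_k)-Pt^{3/2}.$$
Let $p_x$ be the probability that the walk meets $\mathcal B$. Then $\mathbb E\,g(U_k)\le d\,p_x$, so (7) implies
$$(1+t/\Lambda)\,\mathbb E\,w(U_k)\le\mathbb E\,w(U_{k+1})+tBd\,p_x+Pt^{3/2}.$$
We iterate this and use $\sum_{k\ge1}(1+t/\Lambda)^{-k}=\Lambda/t$:
$$w(x)\le(1+t/\Lambda)^{-n}\Lambda Bd+\Lambda Bd\,p_x+\Lambda P\sqrt t.$$
Choose $t$ so that the last term is at most $\eta/4$, and then $n$ so that the first term is at most $\eta/4$. Both choices are polynomial. Since $\Lambda Bd=\eta\Theta$, the assumption $w(x)>\eta$ forces $p_x\ge1/(2\Theta)$. ∎

### A.5 Proof of part (i)

Take $t,n$ from Lemma A.3, and set
$$\beta=\frac{\delta}{L^2\Theta^2}\le\frac1{2\Theta},\qquad N=\Big\lceil\frac1\beta\log\frac2\zeta\Big\rceil.$$
The total cost is then as claimed. An event of probability at least $\beta$ occurs in one of $N$ independent trials with probability at least $1-\zeta/2$. Note also that (4) holds for all $v$ after an alarm, because then $r(x)=1\ge\bar\rho(v)$.

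If $\mu_j(\mathcal B)>\beta$ for some $j$, the noise samples raise an alarm with probability at least $1-\zeta/2$, whatever $x$ is. In this case we take $\Omega=\mathbb R^d$.

Otherwise let $\Omega$ be the complement of $\bigcap_jS_j$. By Lemma A.2,
$$1-Q(\Omega)\le L\sum_j\mu_j(S_j)\le L^2\Theta^2\beta=\delta.$$

Fix $x$. If $w_j(x)>\eta$ for some $j$, then by Lemma A.3 a walk raises an alarm with probability at least $1-\zeta/2$. So assume that $w_j(x)\le\eta$ for all $j$. Every $v\in\Omega$ lies outside some $S_j$, and therefore
$$D(v,x)\ge-\eta-w_j(x)\ge-2\eta.$$

It remains to prove (4) when there is no alarm and $\ell=|x-v|\le1$, since it is trivial for $\ell>1$. By step 1 of the algorithm, both $\bar\rho(x)$ and $|\nabla\varphi(x)|$ are at most $r_+=r(x)+\epsilon/4+\eta$. The inequality $D(v,x)\ge-2\eta$ now gives
$$\bar\rho(v)^2\le\bar\rho(x)^2+2|\nabla\varphi(x)|\ell+(1+4\eta)\ell^2+4\eta\le(r_++\ell)^2+8\eta.$$
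Hence $\bar\rho(v)\le r(x)+\ell+\epsilon/4+\eta+\sqrt{8\eta}\le r(x)+\ell+\epsilon$. ∎

### A.6 Proof of part (ii)

Define $\bar\rho_*$ and $\varphi_*$ from $\rho_*$ in the same way as $\bar\rho$ and $\varphi$. Averaging translates preserves convexity, so $\bar\rho_*$ is distance-like. Thus $\nabla^2\varphi_*\preceq I$, and $|\nabla\varphi_*|\le\bar\rho_*$ by Appendix D. Since $\rho_*$ is 1-Lipschitz, Minkowski's inequality gives $|\bar\rho_*-\rho_*|\le h\sqrt d=\epsilon/4$.

Applying (5) to $\rho^2-\rho_*^2$, we get
$$|\bar\rho-\bar\rho_*|\le\sqrt\tau\le\frac\epsilon{40},\qquad|\nabla\varphi-\nabla\varphi_*|\le\frac\tau h\le\eta,\qquad\|\nabla^2\varphi-\nabla^2\varphi_*\|\le\frac\tau{h^2}=\eta.$$
So $H\succeq3\eta I$ everywhere, and step 2 raises no alarm. Neither does step 1, because
$$|\hat\gamma|\le\bar\rho_*(x)+2\eta\le\hat\rho+\frac\epsilon{40}+3\eta\le\hat\rho+\frac\epsilon4.$$
Therefore $r(x)=\hat\rho$. Both $|\bar\rho-\rho_*|$ and $|r(x)-\rho_*(x)|$ are at most $\epsilon/4+\epsilon/40+\eta\le\epsilon$. ∎

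## B Appendix - Proof of Corollaries 3.1 and 3.2

Rounding moves an input by at most $\epsilon/2$, and maps $\mathcal X$ to at most $G=(2L\sqrt d/\epsilon+2)^d$ grid points. Apply Theorem 3.1 with $\zeta/(2G)$ in place of $\zeta$. The cost stays polynomial because $\log G$ is polynomial.

By a union bound, with probability at least $1-\zeta$ the conclusions of the theorem hold at all these grid points. Then
$$r(x)\ge\bar\rho(v)-|x-v|-2\epsilon\qquad\text{for all }x\in\mathcal X,\ v\in\Omega.\tag{11}$$
Under the assumption of part (ii) we also get $|r-\rho_*|\le2\epsilon$ on $\mathcal X$, since $\rho_*$ is 1-Lipschitz.

Corollary 3.1 follows from (1) and (11), because $\hat p(y|x,i)\le1$ and $\psi$ is non-increasing.

For Corollary 3.2(i), insert $r(x)\le2\epsilon$ into (11). For (ii), take $\rho_*=\min\{1,\operatorname{dist}(\cdot,\mathcal A)\}$. It vanishes on $\mathcal A$, so $r\le2\epsilon$ there and $\mathcal A'=\mathcal A$. The bound on the radius follows from $\bar\rho\ge\rho_*-\epsilon$. ∎

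## C Appendix - Proof of Theorem 3.2

Draw $v$ uniformly from $[-100\sqrt d,100\sqrt d]^d$ and, independently, a uniform unit vector $\xi$. Put $x=v+\xi/2$. Since $\|\xi\|_1\le\sqrt d$, the law of $(x,\xi)$ is within total variation distance $1/400$ of the product law of $(v,\xi)$. Consider
$$\rho_0=0,\qquad\rho_v(u)=\max\{0,1-|u-v|\},\qquad\rho(u)=\rho_v(u)\,\mathbf 1\{\langle u-v,\xi\rangle<\tfrac14\}.$$
The first two are distance functions of sets, and hence distance-like. We use the bound $\Pr(\langle\omega,\xi\rangle\ge z)\le e^{-dz^2/2}$ for a fixed unit vector $\omega$ and $0\le z<1$ (Ball, 1997, Lemma 2.2).

Run the algorithm for $c(v)$ on $\rho_v$. Given $v$, its queries are independent of $\xi$. We have $\rho(u)\ne\rho_v(u)$ only if $|u-v|<1$ and $\langle u-v,\xi\rangle\ge\frac14$. So the run on $\rho$ is identical, except with probability at most $Te^{-d/32}$.

Run the algorithm for $r(x)$ on $\rho_0$. Its queries depend only on $x$ and the random numbers. We have $\rho(u)\ne0$ only if $|u-x|<\frac32$ and $\langle u-x,\xi\rangle<-\frac14$. So the run on $\rho$ is identical, except with probability at most $Te^{-d/72}+1/400$.

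Thus, with probability at least $0.8-1/400-2Te^{-d/72}$, the runs on $\rho$ return $r(x)\le0.1$ and $c(v)\ge0.9$. As $|x-v|=\frac12$, these outputs violate the first inequality of the theorem, which can happen with probability at most $0.1$. Hence $T\ge\frac13e^{d/72}$. ∎

## D Appendix - Noise distributions and distance-like functions

**Uniform noise:** The function
$$V(u)=d\sum_i\operatorname{dist}(u_i,[0,1])+d\log(1+2/d)$$
is convex and $d^{3/2}$-Lipschitz. The probability density $e^{-V}$ is at least $e^{-2}$ on $[0,1]^d$.

**Gaussian noise:** Let $f(z)=z^2/2$ for $|z|\le d$ and $f(z)=d|z|-d^2/2$ otherwise. Then $f(z)\le z^2/2$ and $\int e^{-f}\le\sqrt{2\pi}(1+1/d)$. The probability measure $\mu$ with density proportional to $e^{-\sum_if(u_i)}$ therefore satisfies $\mathcal N(0,I)\le e\mu$. Its potential is convex and $d^{3/2}$-Lipschitz.

Both dominating measures are products and can be sampled coordinatewise. An invertible affine map multiplies the Lipschitz constant by at most the norm of the inverse of its linear part. For a mixture we use one $\mu_j$ per component.

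**The examples in (2):** The function $|u|^2-\operatorname{dist}(u,\mathcal A)^2=\sup_{z\in\mathcal A}(2\langle u,z\rangle-|z|^2)$ is convex. A mixture $p$ with covariances $\succeq\sigma^2I$ is the convolution of a probability measure $\Pi$ with $\mathcal N(0,\sigma^2I)$. Hence $(2\pi\sigma^2)^{d/2}p\le1$, and
$$|u|^2+2\sigma^2\log\big((2\pi\sigma^2)^{d/2}p(u)\big)=2\sigma^2\log\int\exp\Big(\frac{2\langle u,z\rangle-|z|^2}{2\sigma^2}\Big)d\Pi(z)$$
is convex. In both cases, truncation takes the maximum with $|u|^2-1$, which preserves convexity.

**The Lipschitz property:** If $\rho_*$ is distance-like, then for every $u$ there is a vector $\gamma$ such that
$$\rho_*(v)^2\le\rho_*(u)^2+2\langle\gamma,v-u\rangle+|v-u|^2\qquad\text{for all }v.$$
At points of differentiability, $\gamma=\nabla(\rho_*^2/2)(u)$. Choosing $v=u-\gamma$ gives $|\gamma|\le\rho_*(u)$. Substituting this back gives $\rho_*(v)\le\rho_*(u)+|v-u|$.
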